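# Learning-Rate Invariance above a Threshold in Norm-Bounded Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we show that a change of parameterization can remove the learning rate from plain gradient descent. For any prescribed rank and singular-value bounds, we construct an unconstrained, smooth and complete parameterization of the admissible adaptations under which gradient descent produces *exactly the same weights* at all learning rates above a threshold. The threshold is an arbitrarily small design constant divided by the norm of the initial gradient, which is assumed nonzero. For every loss with locally Lipschitz gradient, the mean squared Riemannian gradient over $T$ steps is $O(1/T)$. The invariance also holds for stochastic gradients, with a threshold determined by the first two, provided these are not orthogonal. The rate is then $O(\log T/\sqrt T)$ for bounded unbiased gradients.

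We then prove a general result. In exact arithmetic, every optimizer with a smooth update rule is plain gradient descent on a reparameterized model, for as long as its scaled gradients exceed a chosen tolerance. An optimizer with $q$ state variables needs $4q+7$ parameters, however long it runs, and two gradient steps on the same batch per iteration. One step per iteration is impossible in general.

## 1 Introduction

Low-rank adaptation (LoRA) (Hu et al., 2022) fine-tunes a pretrained weight $W_p\in\mathbb R^{m\times n}$ by adding a matrix $W$ of rank at most $r$. Its main attraction is low cost, and part of that saving is lost if each task requires a search over learning rates.

Wang et al. (2025) addressed this with norm-bounded low-rank adaptation (NB-LoRA),
$$W=2B^\top SA,\qquad AA^\top+BB^\top=I. \tag{1}$$
Here $S$ is a diagonal matrix of singular-value bounds, and $[A\ \ B]$ is obtained from free parameters by a Cayley transformation. They proved that (1) reaches exactly the matrices that obey the bounds. They also observed that it trains well over a wide range of learning rates, and explained this informally by the boundedness of its gradients.

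Their observation suggests that robustness to the learning rate can be built into the *model*, with no change to the optimizer. We determine how far this idea extends for plain gradient descent,
$$\theta_{t+1}=\theta_t-\eta\,\nabla(\ell_t\circ\mathcal W)(\theta_t),\qquad W_t=\mathcal W(\theta_t). \tag{2}$$
Here $\ell_t$ is the loss on the batch used at step $t$, and $\eta$ is constant. Neither the parameterization $\mathcal W$ nor the initial point $\theta_0$ may depend on $\eta$ or on the losses. Our results are the following.

- We give a smooth and complete parameterization of the same set as (1), called LI-LoRA. The whole sequence $W_0,W_1,\dots$ is identical for all $\eta$ above a threshold, provided the first two gradients are not orthogonal (Theorem 4.1). Some threshold is unavoidable, but it can be made as small as desired.
- For smooth losses, this sequence approaches first-order stationarity at rate $O(1/T)$. With bounded unbiased stochastic gradients the rate is $O(\log T/\sqrt T)$ (Theorem 4.2). No schedule, clipping or weight decay is used.
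- In exact arithmetic, a parameterization can make (2) reproduce *any* optimizer with a smooth update rule, on any smoothly parameterized model, until the scaled gradient drops below a chosen tolerance (Theorem 5.1). This takes two steps per iteration, which is optimal for a fixed number of parameters (Proposition 5.2).
- As a consequence, plain gradient descent at every learning rate above a threshold can find an $\varepsilon$-stationary point of NB-LoRA within eight times the standard step bound for tuned Riemannian gradient descent (Corollary 5.3).

## 2 Related Work

Direct parameterizations, which map a Euclidean space smoothly onto a constraint set, were developed for Lipschitz-bounded networks by Wang and Manchester (2023). DeLoRA (Bini et al., 2025) and NB-LoRA bound the size of a low-rank update and report improved robustness in experiments. Recent convergence guarantees for LoRA, such as that of Wang et al. (2026) for gradient descent, choose step sizes from the smoothness constant of the loss.

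The work closest to Section 4 concerns scale invariance. Salimans and Kingma (2016) noticed that the norm of a normalized weight grows under gradient descent, which damps the effective step. Wu et al. (2018) built an adaptive method on this effect, and Arora et al. (2019) proved convergence of scale-invariant parameters at any fixed learning rate. With weight decay, the dependence on the scale of the loss can be made logarithmic (Li et al., 2022a). It is also known that rescaling such parameters is equivalent to rescaling the learning rate (van Laarhoven, 2017). We use both norm growth and this equivalence. Neither makes (2) independent of $\eta$ from a fixed initialization. Bounds on individual singular values also call for a matrix version of norm growth, which we analyze with a log-determinant potential like that of Hazan et al. (2007).

A second line of work asks which optimizers can be expressed by reparameterization. Arora et al. (2018) found momentum-like effects in overparameterized linear models. Mirror descent corresponds to reparameterized gradient descent in continuous time (Amid and Warmuth, 2020; Li et al., 2022b), and approximately for small steps (Ghai et al., 2022). Closest to Section 5, Abbe and Sandon (2020) and Abbe et al. (2021) emulate learning algorithms by gradient descent on specially designed models. We borrow from them the use of parameters as memory and as a clock. Their models grow with the length of the computation, and the step size is chosen together with the model. Ours has fixed dimension and serves all step sizes at once. This requires gradient descent to erase its own memory, somewhat as in the uncomputation of Bennett (1973).

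## 3 Motivating Analysis of NB-LoRA

We first show that two natural mechanisms fall short, and then identify what can be hoped for.

**Analysis of norm bounds.** Bounded weights and bounded gradients do not imply convergence.

**Proposition 3.1.** *Take NB-LoRA with $m=n=r=1$, $S=1$ and $\ell(W)=\frac12(W-\frac12)^2$. For every sufficiently large $\eta$, gradient descent achieves $W_t\to\frac12$ from at most countably many initial values of the free parameter $\tilde B$.*

*Proof.* With $y=\tilde B$, the Cayley transformation gives $A=(1-y^2)/(1+y^2)$ and $B=-2y/(1+y^2)$. Hence $W=w(y):=-\sin(4\arctan y)$, which is a rational function of $y$. The equation $w=\frac12$ has four roots, all simple. Take $\eta$ so large that $\eta w'^2>2$ at each root. Each is then a repelling fixed point of the update $y\mapsto y-\eta(w-\frac12)w'$.

Suppose $W_t\to\frac12$. Since $w$ vanishes at infinity and the steps tend to zero, $y_t$ converges to one root. As that root is repelling, $y_t$ must reach it in finite time. The update is a nonconstant rational map, so only countably many initial values do so. ∎

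**Analysis of normalization.** Let $f$ be scale invariant, with $\|\nabla f(\theta)\|\le L/\|\theta\|$. Its gradient is orthogonal to $\theta$, so $\|\theta_t\|\ge\eta\|\nabla f(\theta_0)\|$ for $t\ge1$. Every step after the first therefore turns $\theta_t$ through an angle of at most $L/(\eta\|\nabla f(\theta_0)\|^2)$. A large learning rate makes training stall, since any fixed amount of further progress takes $\Omega(\eta)$ steps.

**Limits of invariance.** For continuously differentiable losses, $W_t$ depends continuously on $\eta$ and equals $W_0$ at $\eta=0$. If it were the same for *all* $\eta>0$, the weights would never move. If the losses and $\mathcal W$ are real-analytic, then $W_t$ is analytic in $\eta$, and invariance on any interval has the same consequence. Exact invariance thus requires both a threshold and a non-analytic parameterization. The next section shows that nothing more is needed.

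## 4 LI-LoRA

### 4.1 Preliminaries and Problem Formulation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. Let $r\le\min(m,n)$ and $S=\operatorname{diag}(s_1,\dots,s_r)$ with $s_1\ge\dots\ge s_r\ge0$. The feasible set of NB-LoRA is
$$\mathbb W_S=\{W\in\mathbb R^{m\times n}:\operatorname{rank}W\le r,\ \sigma_j(W)\le s_j\text{ for }j\le r\}.$$
A *direct parameterization* of a set $\mathbb W$ is a $C^\infty$ map on $\mathbb R^N$ whose image is exactly $\mathbb W$. We seek one under which (2) converges and does not depend on $\eta$.

Fix a $C^\infty$ cutoff $\beta:\mathbb R\to[0,1]$ with $\beta=1$ on $(-\infty,\frac12]$ and $\beta=0$ on $[1,\infty)$. A term multiplied by a vanishing cutoff factor is taken to be zero, even where the term itself is undefined.

Let $\mathcal F$ be the set of $k\times d$ matrices of rank $k$. We call a smooth surjection $\mathcal H:\mathcal F\to\mathbb W$ a *homogeneous parameterization* if $\mathcal H(MF)=\mathcal H(F)$ for all invertible $M\in\mathbb R^{k\times k}$. For a loss $\ell$, put $f=\ell\circ\mathcal H$ and
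$$\xi(F)=\nabla f(Q),\qquad Q=(FF^\top)^{-1/2}F.$$
This is the Riemannian gradient of $f$ on the Grassmann manifold of row spaces (Absil et al., 2008). We measure stationarity by $\|\xi\|$. Unlike $\|\nabla f(F)\|$, it cannot be made small by inflating $F$.

If $\nabla\ell$ is locally Lipschitz, then by compactness there is an $L>0$ such that
$$\|\nabla f(Q)\|\le L,\qquad \max f-\min f\le L,\qquad |f(Q+Z)-f(Q)-\langle\nabla f(Q),Z\rangle|\le L\|Z\|^2 \tag{3}$$
whenever $QQ^\top=I$, $ZQ^\top=0$ and $\|Z\|\le1$. This constant appears only in the analysis.

### 4.2 LI-LoRA Parameterization

The construction has two ingredients. The first is a homogeneous form of NB-LoRA. For $F=[\tilde A\ \ \tilde B\ \ \tilde C]\in\mathbb R^{r\times(n+m+r)}$ of full row rank, define
$$\mathcal H(F)=2B^\top SA,\qquad [A\ \ B]=2\tilde C^\top(FF^\top)^{-1}[\tilde A\ \ \tilde B]. \tag{4}$$
For matrices of rank at most $r$ with spectral norm, respectively nuclear norm, at most $\delta>0$, there are the simpler maps
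$$\mathcal H(F)=2\delta\,\tilde B^\top(\tilde A\tilde A^\top+\tilde B\tilde B^\top)^{-1}\tilde A,\qquad 
\mathcal H(F)=\frac{2\delta\,\tilde B^\top\tilde A}{\|\tilde A\|^2+\|\tilde B\|^2}. \tag{5}$$
In the first, $F=[\tilde A\ \ \tilde B]$ and $k=r$. In the second, $F$ lists all entries of $\tilde A,\tilde B$ in one row, so $k=1$. Lemma A.2 shows that all three maps are homogeneous parameterizations of their respective sets $\mathbb W$.

The second ingredient fills in the region of rank-deficient $F$, where $\mathcal H$ is undefined. Choose any $\tau>0$ and any $Q_0\in\mathbb R^{k\times d}$ with $Q_0Q_0^\top=I$, and let $P_0=I-Q_0^\top Q_0$. For free matrices $F,Y\in\mathbb R^{k\times d}$, *LI-LoRA* is the map
$$\mathcal W(F,Y)=\bigl(1-\beta(D)\bigr)\,\mathcal H(F)+\beta(2D)\,\mathcal H(Q_0+\rho\,YP_0), \tag{6}$$
where
$$D=\det\Bigl(\frac{FF^\top}{\tau}\Bigr),\qquad 
\rho=\beta\Bigl(\frac{\|Y\|^2}{\tau^2}\Bigr)+\Bigl(1-\beta\Bigl(\frac{\|Y\|^2}{\tau^2}\Bigr)\Bigr)\frac{\langle F,Q_0\rangle}{\|Y\|^{3/2}}.$$

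Training starts at $F=Y=0$. The first step writes a matrix proportional to $\eta$ into $Y$. The second uses it to write a matrix proportional to $\sqrt\eta$ into $F$. From then on only the first term of (6) is active, and $\eta$ cancels. This gives our first main result.

**Theorem 4.1.** *Let $\mathcal H$ be one of the maps in (4)–(5). Then (6) is a direct parameterization of $\mathbb W$.*

*Let $\ell_0,\ell_1,\dots$ be any differentiable losses, and put $f_t=\ell_t\circ\mathcal H$. Suppose that $g_0=\nabla f_0(Q_0)$ and $g_1=\nabla f_1(Q_0)$ are not orthogonal, and let $\gamma=\langle g_0,g_1\rangle^2/\|g_0\|^3$. Then (2), started at $\theta_0=0$, produces the same weights for every*
$$\eta\ \ge\ \tau/\min\{\|g_0\|,\gamma\}.$$
*These weights are $W_0=W_1=\mathcal H(Q_0)$ and $W_{t+2}=\mathcal H(\bar F_t)$, where*
$$\bar F_0=Q_0,\qquad \bar F_{t+1}=\bar F_t-\gamma^{-1}\nabla f_{t+2}(\bar F_t). \tag{7}$$

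The step $\gamma^{-1}$ in (7) is unrelated to the curvature of the loss. The next theorem shows that this does not prevent convergence.

**Theorem 4.2.** *Let $\mathcal H$ be a homogeneous parameterization and let $f=\ell\circ\mathcal H$ satisfy (3). Take any $\alpha>0$ and put $\mu=\alpha L$. Consider $F_{t+1}=F_t-\alpha\nabla f_t(F_t)$, with $f_t=\ell_t\circ\mathcal H$ and $F_0F_0^\top=I$. The iterates remain in $\mathcal F$, and the following hold.*

*(a) If $\ell_t=\ell$ for all $t$, then $f(F_t)$ converges and*
$$\sum_{t=0}^\infty\|\xi(F_t)\|^2\le 64\,k^2L^2\,\frac{(1+\mu)^2}{\mu}\,\log^2(2+2\mu).$$

*(b) Suppose the $\ell_t$ are i.i.d., $\mathbb E\nabla\ell_t=\nabla\ell$ on $\mathbb W$, and $\|\nabla f_t(Q)\|\le L$ whenever $QQ^\top=I$. Then for every $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\|\xi(F_t)\|^2\le L^2\Bigl(\frac1{\mu T}+\frac{2+\mu}{\sqrt T}\Bigr)\Bigl(1+2k(1+\mu)\log\bigl((1+\mu)^2\sqrt T\bigr)\Bigr).$$

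**Remark 4.3.** For full-batch training we have $\gamma=\|g_0\|$ and $\mu=L/\|g_0\|\ge1$. Hence, for every $\eta\ge\tau/\|g_0\|$, LI-LoRA satisfies
$$\sum_{t=0}^\infty\|\xi(\bar F_t)\|^2\le\frac{256\,k^2L^3}{\|g_0\|}\log^2\frac{4L}{\|g_0\|}.$$
Neither $\eta$ nor $\tau$ appears in this bound. For stochastic training, part (b) applies conditionally on the first two batches, with $\mu=L/\gamma$.

**Model initialization.** Let $A_0\in\mathbb R^{r\times n}$ have orthonormal rows. In (4), the choice $Q_0=[A_0\ \ 0\ \ I]/\sqrt2$ gives $W_0=0$. Then $g_0\ne0$ exactly when $SA_0\nabla\ell_0(0)^\top\ne0$. NB-LoRA needs the same condition to leave its own initialization $A=A_0$, $B=0$.

**Meaning of stationarity.** For the spectral-norm map, $\xi=0$ says that $Q$ is a critical point of the loss on the Stiefel manifold in (1). For the nuclear-norm map, it says that $\tilde B\nabla\ell=\lambda\tilde A$ and $\tilde A\nabla\ell^\top=\lambda\tilde B$ for some real $\lambda$. The map (4) uses a larger manifold than (1) and may have additional critical points. Corollary 5.3 treats general $S$ with the stationarity notion of (1).

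**NB-LoRA vs LI-LoRA.** If $\tilde C$ is frozen at $I$, then (4) reduces, up to sign and transposition, to the lower block of a Cayley transformation. Training $\tilde C$ creates the symmetry behind Theorem 4.2. It costs $r^2$ extra parameters, and a forward pass still needs only one $r\times r$ inverse. The matrix $Y$ has no effect after the second step.

## 5 Optimizers as Parameterizations

LI-LoRA makes gradient descent behave like one particular adaptive method. We now show that it can be made to behave like any method with a smooth update rule.

Let $\mathcal V:\mathbb R^q\to\mathbb W$ be a direct parameterization of an arbitrary set of weights. An *optimizer* is a sequence of smooth maps $\mathcal U_t:\mathbb R^q\times(\mathbb R^q\setminus\{0\})\to\mathbb R^q$, run as
$$z_t=\eta\,\nabla(\ell_t\circ\mathcal V)(x_t),\qquad x_{t+1}=\mathcal U_t(x_t,z_t). \tag{8}$$
Memory, such as momentum or accumulated gradient norms, is kept in coordinates of $x$ that $\mathcal V$ ignores. Examples include the heavy-ball method, Nesterov's method and normalized gradient descent, each with any schedule.

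**Theorem 5.1.** *For every $\mathcal V$, every optimizer, every $x_0$ and every $\tau>0$, there are a direct parameterization $\mathcal W:\mathbb R^{4q+7}\to\mathbb W$ and a point $\theta_0$ with the following property.*

*Take any $\eta>0$ and any differentiable losses $\ell_0,\ell_1,\dots$. Run plain gradient descent on $\mathcal W$ from $\theta_0$ with learning rate $\eta$, using $\ell_t$ at steps $2t$ and $2t+1$. If (8) satisfies $\|z_t\|\ge\tau$ for all $t<T$, then*
$$W_{2t}=\mathcal V(x_t)\quad(t\le T),\qquad W_{2t+1}=\mathcal V(x_t)\quad(t<T).$$

The first step of each pair records the gradient and leaves the weights unchanged. The second step meets the same gradient, which is now known, so the parameterization can steer it. The difficulty is to clear the used memory at the same time. Without the repeated gradient, no fixed dimension suffices, even for sign descent on the real line.

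**Proposition 5.2.** *Consider $x_{t+1}=x_t-\operatorname{sign}\ell'(x_t)$ with $x_0=0$. Let $\mathcal W:\mathbb R^N\to\mathbb R$ be $C^2$, and let $\theta_0\in\mathbb R^N$ and $\tau>0$. Suppose that, for every smooth $\ell$ with $\ell'>\tau$, gradient descent with $\eta=1$ gives $W_t=x_t$ for all $t\le T$. Then $N\ge T$.*

**Application to NB-LoRA.** Write $h(Q)=\ell(2B^\top SA)$ for $Q=[A\ \ B]$ on the Stiefel manifold $QQ^\top=I$. Let $\zeta(Q)$ be its Riemannian gradient, and put $\operatorname{pol}(X)=(XX^\top)^{-1/2}X$. If $\nabla\ell$ is locally Lipschitz, there is an $L>0$ such that
$$\max h-\min h\le L,\qquad h(\operatorname{pol}(Q+Z))\le h(Q)+\langle\zeta(Q),Z\rangle+L\|Z\|^2 \tag{9}$$
for all tangent $Z$ with $\|Z\|\le1$. The standard argument shows that Riemannian gradient descent with the tuned step $1/(2L)$ reaches $\|\zeta\|<\varepsilon$ within $4L^2/\varepsilon^2$ steps (cf. Boumal et al., 2019). Applying Theorem 5.1 to a Riemannian version of AdaGrad-Norm (Ward et al., 2019) gives the following.

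**Corollary 5.3.** *Fix $S$, $\tau>0$ and a starting point on the Stiefel manifold. There are a direct parameterization of $\mathbb W_S$ with $4r(m+n)+11$ parameters and an initialization with the following property.*

*For every loss satisfying (9) and every $\varepsilon>0$, there is a $T_*\le32L^2/\varepsilon^2$ such that full-batch gradient descent produces the same weights $W_0,\dots,W_{T_*}$ for all $\eta\ge\tau/\varepsilon$. Moreover, $W_{T_*}=2B^\top SA$ for some $Q=[A\ \ B]$ with $QQ^\top=I$ and $\|\zeta(Q)\|<\varepsilon$.*

**LI-LoRA vs the general construction.** The bound in Corollary 5.3 has no factor depending on the rank or the initial gradient. However, its construction relies on exact cancellations in every iteration, and we make no claim about its stability under rounding. It also says nothing once $\|z_t\|<\tau$. LI-LoRA accepts a fresh batch at every step, and its threshold involves only the first two gradients.

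## 6 Conclusion

We have shown that norm-bounded low-rank adaptations admit a smooth and complete parameterization under which plain gradient descent is exactly independent of the learning rate above a threshold, and approaches stationarity for smooth losses. More generally, in exact arithmetic and above a gradient tolerance, any optimizer with a smooth update rule can be moved into the parameterization at a constant-factor cost in steps and parameters.

Our convergence guarantees concern first-order stationarity, not global optimality. They do not cover AdamW run on these parameterizations, and we report no experiments. It remains open whether Theorem 5.1 has a numerically stable version.

## A Key Technical Lemmas

The first lemma is essentially due to Wang et al. (2025). We include a proof because we need it for contractions.

**Lemma A.1.** *If $AA^\top+BB^\top\preceq I$, then $2B^\top SA\in\mathbb W_S$. Every element of $\mathbb W_S$ has this form with $AA^\top+BB^\top=I$.*

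*Proof.* Bhatia and Kittaneh (1990) proved that $2\sigma_j(X^\top Y)\le\sigma_j(XX^\top+YY^\top)$ for all $j$, whenever $X$ and $Y$ have the same number of rows. Taking $X=S^{1/2}B$ and $Y=S^{1/2}A$ gives
$$\sigma_j(2B^\top SA)\le\sigma_j\bigl(S^{1/2}(AA^\top+BB^\top)S^{1/2}\bigr)\le s_j.$$

Conversely, let $W=\sum_{j\le r}\sigma_ju_jv_j^\top$ be a singular value decomposition of $W\in\mathbb W_S$. Choose angles $\varphi_j$ with $\sigma_j=s_j\sin2\varphi_j$. Take $\cos\varphi_j\,v_j^\top$ and $\sin\varphi_j\,u_j^\top$ as the $j$th rows of $A$ and $B$. ∎

**Lemma A.2.** *The maps (4)–(5) are homogeneous parameterizations of the stated sets.*

*Proof.* Each map is a polynomial in the entries of the projector $\Pi=F^\top(FF^\top)^{-1}F$. It is therefore smooth on $\mathcal F$ and invariant under $F\mapsto MF$.

In (4), $[A\ \ B]$ is an off-diagonal block of the orthogonal matrix $2\Pi-I$, so it is a contraction. If $AA^\top+BB^\top=I$, then $F=[A\ \ B\ \ I]$ has $FF^\top=2I$ and returns $[A\ \ B]$. By Lemma A.1, the image is $\mathbb W_S$.

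The first map in (5) equals $2\delta B^\top A$ with $[A\ \ B]=(FF^\top)^{-1/2}F$. Lemma A.1 applies with $S=\delta I$.

For the second map, the nuclear norm of $2\tilde B^\top\tilde A$ is at most $\|\tilde A\|^2+\|\tilde B\|^2$. Conversely, a matrix of rank at most $r$ and nuclear norm at most $\delta$ lies in some $\mathbb W_S$ with $\operatorname{tr}S=\delta$. With $A,B$ from Lemma A.1, it is attained at $\tilde A=S^{1/2}A$, $\tilde B=S^{1/2}B$. ∎

**Lemma A.3.** *Let $f$ be differentiable on $\mathcal F$, with $f(MF)=f(F)$ for all invertible $M$. Then*
$$\nabla f(MF)=M^{-\top}\nabla f(F),\qquad \nabla f(F)F^\top=0. \tag{10}$$
*Given $F\in\mathcal F$ and $\alpha>0$, put*
$$\Gamma=FF^\top,\quad R=\Gamma^{1/2},\quad Q=R^{-1}F,\quad E=-\alpha\nabla f(F),\quad Z=R^{-1}E.$$
*Then $Z=-\alpha\Gamma^{-1}\nabla f(Q)$ and $ZQ^\top=0$. The next iterate is $F_+=F+E=R(Q+Z)$, and $\Gamma_+=F_+F_+^\top$ satisfies*
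$$\Gamma_+=\Gamma+EE^\top,\qquad \log\det\Gamma_+-\log\det\Gamma\ge\tfrac12\min\{\|Z\|^2,1\}. \tag{11}$$

*Proof.* To obtain (10), differentiate the invariance in $F$, and then in $M$ at $M=I$. The formulas for $Z$, $F_+$ and $\Gamma_+$ follow. Finally, $\Gamma_+=R(I+ZZ^\top)R$, and
$$\log\det(I+ZZ^\top)\ge\log(1+\|Z\|^2)\ge\tfrac12\min\{\|Z\|^2,1\}.\qquad∎$$

## B Proof of Theorem 4.1

We first check that (6) is a direct parameterization, and then follow the iterates.

**Part I.** The factor $1-\beta(D)$ vanishes near every rank-deficient $F$, and $\rho=1$ near $Y=0$. The matrix $Q_0+\rho YP_0$ always has full row rank, because its product with $Q_0^\top$ is $I$. Hence $\mathcal W$ is smooth everywhere.

The first coefficient in (6) is nonzero only if $D>\frac12$, and the second only if $D<\frac12$. So every value of $\mathcal W$ is an element of $\mathbb W$ multiplied by a scalar in $[0,1]$, and therefore lies in $\mathbb W$. Conversely, any $F\in\mathcal F$ can be rescaled so that $D\ge1$, without changing $\mathcal H(F)$. Thus $\mathcal W$ is onto.

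**Part II.** Near $(0,0)$ we have $\mathcal W(F,Y)=\mathcal H(Q_0+YP_0)$. By (10), $g_0P_0=g_0$ and $g_1P_0=g_1$. Hence $W_0=\mathcal H(Q_0)$, and the first step gives
$$F_1=0,\qquad Y_1=-\eta g_0,\qquad \|Y_1\|\ge\tau.$$

Both $\beta$ and $\beta'$ vanish on $[1,\infty)$. At $(0,Y_1)$ we therefore have $\rho=0$ and $d\rho=\langle dF,Q_0\rangle/\|Y_1\|^{3/2}$. It follows that $W_1=\mathcal H(Q_0)$ and
$$d(\ell_1\circ\mathcal W)=\langle g_1,Y_1\rangle\,\|Y_1\|^{-3/2}\,\langle dF,Q_0\rangle.$$
The second step gives $F_2=aQ_0$, where
$$a=\sqrt\eta\,\frac{\langle g_0,g_1\rangle}{\|g_0\|^{3/2}},\qquad a^2=\eta\gamma\ge\tau.$$

Wherever $FF^\top\succeq\tau I$ we have $D\ge1$, so $\mathcal W(F,Y)$ and $\mathcal H(F)$ have the same value and the same derivative. By (11), a gradient step keeps $F$ in this region. Thus, for all $t\ge2$,
$$W_t=\mathcal H(F_t),\qquad F_{t+1}=F_t-\eta\nabla f_t(F_t).$$
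Put $\bar F_t=F_{t+2}/a$. By (10), $\nabla f_t(aF)=a^{-1}\nabla f_t(F)$, so $\bar F_t$ follows the same recursion with step $\eta/a^2=1/\gamma$. This is (7), which does not involve $\eta$. Homogeneity gives $W_{t+2}=\mathcal H(\bar F_t)$. ∎

## C Proof of Theorem 4.2

Divide the losses by $L$ and multiply the step by $L$. This leaves the iterates unchanged, so we may assume $L=1$ and $\alpha=\mu$.

Apply Lemma A.3 to $f_t$ at $F_t$, and give the resulting quantities the subscript $t$. Write $\xi_t=\xi(F_t)$ and $\lambda_t=\log\det\Gamma_{t+1}-\log\det\Gamma_t$. By (11),
$$I=\Gamma_0\preceq\Gamma_1\preceq\cdots,$$
so all iterates have full row rank. In both parts of the theorem it follows that $\|E_t\|\le\mu$ and $\|Z_t\|\le\mu$. Invariance gives $f(F_t)=f(Q_t)$ and $f(F_{t+1})=f(Q_t+Z_t)$.

Call step $t$ *short* if $\|Z_t\|\le1$, and *long* otherwise. By (11),
$$\|Z_t\|^2\le2\lambda_t\ \text{ for short steps},\qquad 1\le2\lambda_t\ \text{ for long steps}. \tag{12}$$

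**Part I: full gradients.** Fix $T$, and let
$$\Lambda=\log\det\Gamma_T=\sum_{t<T}\lambda_t,\qquad u=\operatorname{tr}\Gamma_T-k=\sum_{t<T}\|E_t\|^2.$$
Here $\langle\xi_t,Z_t\rangle=-\|E_t\|^2/\mu$. By (3) and (12), a short step satisfies
$$\|E_t\|^2/\mu\le f(F_t)-f(F_{t+1})+2\lambda_t.$$
For a long step, the right-hand side is nonnegative, since $f$ varies by at most $1$. Summing over all $t<T$ gives
$$\sum_{t<T,\ \text{short}}\|E_t\|^2\le\mu(1+2\Lambda). \tag{13}$$
There are at most $2\Lambda$ long steps, and each contributes at most $\mu^2$ to $u$. Hence
$$u\le\mu(1+\mu)(1+2\Lambda). \tag{14}$$

So the trace of $\Gamma_T$ is controlled by its log-determinant, and this forces both to be bounded. Indeed, put $v=\Lambda/k$. The arithmetic-geometric mean inequality, (14), and the elementary bound $1+2v\le2e^{v/2}$ give
$$e^v\le1+u/k\le(1+\mu)^2(1+2v)\le2(1+\mu)^2e^{v/2}.$$
Thus $v\le2\log2+4\log(1+\mu)$, and
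$$1+2\Lambda\le K:=8k\log(2+2\mu).$$

For a long step we use $\|\xi_t\|^2\le1$. For a short step we use $\Gamma_t\preceq(1+u)I$, which gives
$$\|\xi_t\|^2=\|R_tE_t\|^2/\mu^2\le(1+u)\|E_t\|^2/\mu^2.$$
Together with (13), (14) and $K\ge1$, these bounds yield
$$\sum_{t<T}\|\xi_t\|^2\le K+\frac{(1+u)K}{\mu}\le K+\frac K\mu+(1+\mu)K^2\le\frac{(1+\mu)^2}{\mu}K^2.$$
Letting $T\to\infty$ proves the bound in (a).

Only finitely many steps are long. For the others, $|f(F_{t+1})-f(F_t)|\le\|E_t\|^2/\mu+2\lambda_t$, which is summable. Hence $f(F_t)$ converges.

**Part II: stochastic gradients.** We have $\langle\Gamma_t,E_tE_t^\top\rangle=\mu^2\|\nabla f_t(Q_t)\|^2\le\mu^2$. By (11),
$$\|\Gamma_{t+1}-I\|^2\le\|\Gamma_t-I\|^2+2\mu^2+\mu^4.$$
On every sample path, therefore, $\Gamma_t\preceq C_TI$ for $t\le T$, where
$$C_T=1+\mu(2+\mu)\sqrt T\le(1+\mu)^2\sqrt T.$$

The remainder $f(F_{t+1})-f(F_t)-\langle\xi_t,Z_t\rangle$ is at most $\|Z_t\|^2$ for a short step, and at most $1+\mu$ for a long one. By (12), it is at most $2(1+\mu)\lambda_t$ in both cases.

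The matrices $\Gamma_t$ and $Q_t$ are determined by $\ell_0,\dots,\ell_{t-1}$, so unbiasedness gives
$$\mathbb E\langle\xi_t,Z_t\rangle=-\mu\,\mathbb E\langle\xi_t,\Gamma_t^{-1}\xi_t\rangle\le-\frac{\mu}{C_T}\,\mathbb E\|\xi_t\|^2.$$
Sum over $t<T$, and use $\sum_{t<T}\lambda_t\le k\log C_T$ and $f(F_0)-f(F_T)\le1$. This gives
$$\frac{\mu}{C_T}\sum_{t<T}\mathbb E\|\xi_t\|^2\le1+2k(1+\mu)\log C_T.$$
Multiplying by $C_T/(\mu T)$ proves (b). ∎

## D Proof of Theorem 5.1

We construct a smooth surjection $\Phi:\mathbb R^{4q+7}\to\mathbb R^q$ and take $\mathcal W=\mathcal V\circ\Phi$.

**Part I: construction.** The parameter $\theta$ consists of

- three vectors $p_0,p_1,p_2\in\mathbb R^q$, which hold the optimizer state in rotation;
- a vector $y\in\mathbb R^q$, which records the gradient;
- three numbers $e_0,e_1,e_2\in\mathbb C$, used for erasing;
- a clock $c\in\mathbb R$.

We identify $\mathbb C$ with $\mathbb R^2$, with its real inner product, and put $\omega(p)=\exp(\mathrm i\|p\|^2/2)$. In round $t$, the subscripts $-,\circ,+$ stand for $t-1,t,t+1$ modulo $3$.

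For $y\ne0$, define the scalar function
$$\begin{aligned}
\Psi_t(\theta)={}&(c-t)+\langle p_+,\mathcal U_t(p_\circ-y,-y)\rangle+\langle e_+,\omega(p_\circ+y)\rangle\\
&+\langle e_\circ,\mathrm i\,\omega(p_-)\rangle+\tfrac12\bigl(2-|e_-|^2\bigr).
\end{aligned}$$
With $\chi=\beta(\|y\|^2/\tau^2)$, set
$$\Phi_t(\theta)=p_\circ+\chi y+(1-\chi)\Bigl(\frac{\Psi_t(\theta)}{\|y\|^2}-1\Bigr)y,\qquad 
\Phi(\theta)=\sum_{t\ge0}\beta\bigl(4(c-t)^2\bigr)\Phi_t(\theta).$$
Each $\Phi_t$ is smooth, because $1-\chi$ vanishes near $y=0$. The sum is locally finite, and $\Phi=\Phi_t$ near $c=t$. When $c=0$ and $y=0$ we have $\Phi=p_0$, so $\Phi$ is onto. Hence $\mathcal W$ is a direct parameterization of $\mathbb W$.

Call $\theta$ *ready for round $t$* if
$$c=t,\quad y=0,\quad p_\circ=x_t,\quad p_+=0,\quad e_+=0,\quad e_\circ=\omega(p_-),\quad |e_-|^2=2. \tag{15}$$
The vector $p_-$ is arbitrary here. It is left over from the previous round.

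Define $\theta_0$ by $c=0$, $y=0$, $(p_0,p_1,p_2)=(x_0,0,0)$ and $(e_0,e_1,e_2)=(1,0,\sqrt2)$. This point is ready for round $0$. Neither $\theta_0$ nor $\Phi$ depends on $\eta$ or on the losses.

**Part II: one round.** Suppose $\theta_{2t}$ is ready for round $t$ and $\|z_t\|\ge\tau$. Write $x=x_t$ and $z=z_t$.

Near $\theta_{2t}$ we have $\Phi=p_\circ+y$, so $\Phi(\theta_{2t})=x$. The first gradient step changes only $p_\circ$ and $y$, which become
$$p_\circ=x-z,\qquad y=-z.$$

At $\theta_{2t+1}$, both $\chi$ and its derivative vanish. Each of the five terms of $\Psi_t$ is zero by (15). Consequently
$$\Phi(\theta_{2t+1})=p_\circ-y=x,\qquad d\Phi=dp_\circ-dy-\frac{z}{\|z\|^2}\,d\Psi_t.$$
The loss and the point $x$ are the same as in the first step, so
$$\eta\,d(\ell_t\circ\mathcal V\circ\Phi)=\langle z,d\Phi\rangle=\langle z,dp_\circ\rangle-\langle z,dy\rangle-d\Psi_t.$$
The second step therefore subtracts $z$ from $p_\circ$, adds $z$ to $y$, and adds $\nabla\Psi_t$ to $\theta$.

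The gradients of $\Psi_t$ in $p_\circ$ and $y$ vanish, because $p_+=0$ and $e_+=0$. Since $d\omega(p)=\mathrm i\,\omega(p)\langle p,dp\rangle$ and $e_\circ=\omega(p_-)$, its gradient in $p_-$ is
$$\langle e_\circ,-\omega(p_-)\rangle\,p_-=-p_-.$$
The complete second step is as follows.

| Parameter | Value at $\theta_{2t+1}$ | Increment | Value at $\theta_{2t+2}$ |
|---|---|---|---|
| $c$ | $t$ | $1$ | $t+1$ |
| $y$ | $-z$ | $z$ | $0$ |
| $p_+$ | $0$ | $\mathcal U_t(x,z)$ | $x_{t+1}$ |
| $p_\circ$ | $x-z$ | $-z$ | $x-2z$ |
| $p_-$ | $p_-$ | $-p_-$ | $0$ |
| $e_+$ | $0$ | $\omega(x-2z)$ | $\omega(x-2z)$ |
| $e_\circ$ | $\omega(p_-)$ | $\mathrm i\,\omega(p_-)$ | $(1+\mathrm i)\,\omega(p_-)$ |
| $e_-$ | $e_-$ | $-e_-$ | $0$ |

In round $t+1$, the old subscripts $\circ,+,-$ become $-,\circ,+$. The last column then says exactly that $\theta_{2t+2}$ is ready for round $t+1$.

By induction, $\Phi(\theta_{2t})=x_t$ for $t\le T$ and $\Phi(\theta_{2t+1})=x_t$ for $t<T$. Applying $\mathcal V$ completes the proof. ∎

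## E Proof of Proposition 5.2

For every admissible loss, $x_t=-t$. Any numbers $z_0,\dots,z_{T-1}>\tau$ occur as $z_t=\ell'(-t)$ for some admissible $\ell$. The recursion
$$\theta_{t+1}=\theta_t-z_t\nabla\mathcal W(\theta_t)$$
therefore defines $C^1$ maps $\theta_t:(\tau,\infty)^t\to\mathbb R^N$ with $\mathcal W\circ\theta_t\equiv-t$. We show by induction that, for each $t\le T$, the Jacobian $J_t\in\mathbb R^{N\times t}$ of $\theta_t$ has rank $t$ at some point. The case $t=0$ is trivial.

Take such a point for some $t<T$, and put $v=\nabla\mathcal W(\theta_t)$. Differentiating $\mathcal W\circ\theta_t\equiv-t$ gives $v^\top J_t=0$. Also $v\ne0$, since otherwise $W_{t+1}=W_t$. Hence $[J_t\ \ {-v}]$ has rank $t+1$. Now
$$J_{t+1}=\bigl[\,(I-z_t\nabla^2\mathcal W(\theta_t))J_t\quad -v\,\bigr].$$
The determinant of $J_{t+1}^\top J_{t+1}$ is a polynomial in $z_t$ that is nonzero at $z_t=0$. It is therefore nonzero for some $z_t>\tau$, which completes the induction. Taking $t=T$ gives $N\ge T$. ∎

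## F Proof of Corollary 5.3

Let $x=(Q,b)$, with $Q\in\mathbb R^{r\times(n+m)}$ and $b\in\mathbb R$, so that $q=r(m+n)+1$. Define
$$\mathcal V(Q,b)=\bigl(1-\beta(\det QQ^\top)\bigr)\,2B^\top SA,\qquad [A\ \ B]=\operatorname{pol}(Q).$$
By Lemma A.1, this is a direct parameterization of $\mathbb W_S$. When $QQ^\top=I$, the cutoff factor equals $1$ and has zero derivative, and the derivative of $\operatorname{pol}$ is the orthogonal projection onto the tangent space. At such points, $\nabla(\ell\circ\mathcal V)=(\zeta(Q),0)$.

For $z=(z',z'')\ne0$, define the smooth update $\mathcal U((Q,b),z)=(Q^+,b^+)$ by
$$b^+=\sqrt{b^2+\|z\|^2},\qquad Z=-z'/b^+,\qquad Q^+=(I+ZZ^\top)^{-1/2}(Q+Z).$$
If $QQ^\top=I$ and $Z$ is tangent, then $(Q+Z)(Q+Z)^\top=I+ZZ^\top$, so $Q^+=\operatorname{pol}(Q+Z)$.

Start from the chosen point of the Stiefel manifold, with $b_0=0$. Put $\zeta_t=\zeta(Q_t)$ and $a_t=(\sum_{j\le t}\|\zeta_j\|^2)^{1/2}$, with $a_{-1}=0$. As long as the gradients are nonzero, (8) gives
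$$b_{t+1}=\eta a_t,\qquad Q_{t+1}=\operatorname{pol}(Q_t-\zeta_t/a_t).$$
Thus $Q_t$ does not depend on $\eta$.

Whenever $a_t\ge2L$, (9) implies
$$h(Q_t)-h(Q_{t+1})\ge\frac{\|\zeta_t\|^2}{a_t}-\frac{L\|\zeta_t\|^2}{a_t^2}\ge\frac{a_t^2-a_{t-1}^2}{2a_t}\ge\frac{a_t-a_{t-1}}2.$$
Sum from the first index at which $a_t\ge2L$, if there is one. Since $h$ varies by at most $L$, we obtain $a_t\le4L$ for all $t$.

Let $T$ be the first index with $\|\zeta_T\|<\varepsilon$. It exists, and $T\varepsilon^2\le a_{T-1}^2\le16L^2$. For $t<T$ and $\eta\ge\tau/\varepsilon$, we have $\|z_t\|=\eta\|\zeta_t\|\ge\tau$. Theorem 5.1 now gives the claim with $T_*=2T$ and $4q+7=4r(m+n)+11$ parameters. ∎
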